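\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\renewcommand{\theassumption}{\Alph{assumption}}

\def\PP{\mathbb P}
\def\EE{\mathbb E}
\def\RR{\mathbb R}
\def\one{\mathbf 1}
\def\qs{q^\star}

\title{Counting the model runs needed to detect worst-case dependence structures in monotone reliability models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only the marginal distributions of the $d$ inputs of a reliability model are known, a conservative study looks for the dependence structure that minimizes an output quantile. For black-box models this search is conducted by heuristics, with no guarantee of how close they come. This article determines the number of model runs that a guarantee requires, for models that are monotone in each input. Reaching a fraction $c$ of the worst-case failure probability takes $(1-c)^{-d}/d$ runs, up to factors that are polynomial in $cd$ and $\log d$ when $c$ stays away from $1$. The best fraction that $N$ runs can guarantee is asymptotic to $1-(dN)^{-1/d}$ as $d$ grows, uniformly in $N$. The lower bound holds for every adaptive randomized method, whatever copulas it explores. The upper bound is reached by an iterative algorithm that returns a vine copula with a single tree. In particular, half of the worst case costs $2^d$ runs up to a polynomial factor, and $d^a$ runs improve only by a factor $a+1$ on a fixed copula that needs no run at all.
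\end{abstract}

\section{Introduction}

The safety of an industrial component is commonly assessed by propagating random inputs through a computer code $\eta$ and comparing a low quantile of the output with an admissible limit. The distribution of each input is often documented, while their dependence is not. Benoumechiara, Michel, Saint-Pierre and Bousquet \cite{BMSB} proposed to protect the analysis by minimizing the quantile over dependence structures, with $\eta$ treated as a black box. They search among parametric vine copulas, either on a grid or by adding dependent pairs greedily. They observe that for monotone models the minimum of this search is often found at the Fr\'echet--Hoeffding bounds, and they identify the number of runs as a main obstacle to a more complete exploration.

Their cost estimates concern two particular algorithms. One may ask instead for the cost of the problem itself. \emph{If $\eta$ is only known to be monotone, how many runs does any method need in order to come within a given factor of the worst case over all copulas?} Monotonicity is the natural hypothesis here. It holds for many physical codes and has been used to accelerate reliability computations under a known input distribution \cite{Bousquet}, whereas without any shape constraint no finite number of runs suffices.

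Most of what is known about worst-case quantiles concerns explicit models. Sharp bounds for the sum of two variables go back to \cite{Makarov,Ruschendorf}, and joint mixability \cite{WangWang} settles many longer sums. Recently, C\^ot\'e and Wang \cite{CoteWang} studied the largest probability that a copula can give to a set, and computed it for several classes of sets. The usual numerical tool is the rearrangement algorithm \cite{PR}, a heuristic for a problem that is NP-hard already for sums \cite{Haus}. The problem is also a multimarginal transport problem. Altschuler and Boix-Adser\`a \cite{AB} reduce such problems to an oracle that minimizes the cost minus a separable price. For unstructured costs and a fixed number $d$ of marginals with $n$ atoms each, Augustino et al.\ \cite{Augustino} show that constructing a near-optimal coupling takes $n^d$ queries up to logarithmic factors. These results do not give the cost of a prescribed accuracy for a monotone black box.

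The closest results in spirit concern monotone set functions. In combinatorial auctions with $d$ items, polynomially many value queries cannot give an approximation factor better than order $d/\log d$ \cite{BN}, and $N$ queries give a factor of order $d/\log N$ \cite{QW}. For finding a small set in a monotone family of subsets, Esmer et al.\ \cite{EKMNS} determined the exact exponential cost of each approximation ratio. In both cases the object sought is integral, and there are no marginal distributions to match.

This article answers the question above with sharp constants, over the whole range of budgets. Its contribution is a pair of matching constructions: a sampling rule adapted to the marginal constraints, and a family of models on which no rule does substantially better. Several standard ideas are used along the way. Couplings are represented by permuted columns of quantiles, as in \cite{PR,McKay}. The marginal constraints are handled by multiplicative weights \cite{PST,AB}. The volume of a shrunken simplex plays the same role as in the analysis of universal portfolios \cite{BK}. Hiding a random object behind a symmetric function is the usual route to oracle lower bounds \cite{BN,EKMNS}.

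Section~\ref{sec:framework} sets the framework and states the two theorems. Section~\ref{sec:prelim} studies what can be guaranteed without running the model. Section~\ref{sec:algo} presents the algorithm and its cost. Section~\ref{sec:hard} constructs the hard models and applies them to the search among vines. Limitations are discussed in Section~\ref{sec:conclusion}, and the proofs are gathered in Appendices~\ref{app:upper} to~\ref{app:theorems}.

\section{Minimization of the output quantile with a budget of runs}
\label{sec:framework}

\subsection{A general framework}

Let $\eta:\RR^d\to\RR$ be a Borel function, with $d\ge2$, and let $F_1,\dots,F_d$ be the marginal distribution functions of its inputs. Inequalities between vectors are understood componentwise.

\begin{assumption}\label{hyp:A}
The functions $F_1,\dots,F_d$ are known and continuous.
\end{assumption}

\begin{assumption}\label{hyp:B}
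The function $\eta$ is nondecreasing in each input.
\end{assumption}

An input in which $\eta$ is known to be nonincreasing is covered by changing its sign. We work on the scale of ranks and set
\[
H(u)=\eta\big(F_1^{-1}(u_1),\dots,F_d^{-1}(u_d)\big),\qquad u\in(0,1)^d .
\]
Conversely, every nondecreasing Borel function $H$ on $[0,1]^d$ is obtained from the model $\eta(x)=H(F_1(x_1),\dots,F_d(x_d))$. A copula $C$ is identified with its probability measure. For $\alpha\in(0,1)$, the output quantile under $C$ and the worst quantile are
\[
G_C^{-1}(\alpha)=\inf\{y: C(H\le y)\ge\alpha\},\qquad
\qs(\alpha)=\inf_C G_C^{-1}(\alpha),
\]
where $C$ ranges over all copulas.

A \emph{method with $N$ runs} evaluates $\eta$ at no more than $N$ points and then returns an answer. It may be randomized, and each point may depend on the values already observed. Other computations are free. Since the output has no fixed scale, accuracy is measured on the probability level.

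\begin{mydef}
Fix $\alpha,c\in(0,1)$. A \emph{selection method} has accuracy $c$ if, for every model satisfying Assumption~\ref{hyp:B}, it returns a copula $\widehat C$ such that
\begin{equation}\label{eq:selection}
G_{\widehat C}^{-1}(c\alpha)\le\qs(\alpha)
\end{equation}
with probability at least $2/3$. An \emph{estimation method} has accuracy $c$ if, under the same conditions, it returns a number $\widehat y$ such that
\begin{equation}\label{eq:estimation}
\qs(c\alpha)\le\widehat y\le\qs(\alpha).
\end{equation}
\end{mydef}

Condition \eqref{eq:selection} says that, for any threshold at which some copula gives failure probability $\alpha$, the selected copula gives at least $c\alpha$. Condition \eqref{eq:estimation} says that $\widehat y$ is conservative at level $\alpha$, and no more pessimistic than the worst case at level $c\alpha$.

Assumption~\ref{hyp:B} cannot simply be dropped. If $\theta$ is uniform on $[0,1)$, the set $\{u_2-u_1=\theta \bmod 1\}$ carries a copula, and finitely many runs miss it almost surely. A model that fails only on this set cannot be distinguished from a model that never fails.

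\subsection{The number of runs}

\begin{theor}\label{th:runs}
Under Assumptions~\ref{hyp:A} and~\ref{hyp:B}, let $2/d\le c<1$ and
\[
\Lambda=\frac{(1-c)^{-d}}{d}.
\]
For selection and for estimation, the least number $N_d(c)$ of runs allowing accuracy $c$ satisfies
\[
\frac{\Lambda}{3\,(e^3cd)^{1/(1-c)}}-cd
\;\le\;N_d(c)\;\le\;
K\Big(\frac{cd}{1-c}\Big)^{8}\log^2\Big(\frac d{1-c}\Big)\,(1+\Lambda),
\]
where $K$ is an absolute constant \emph{(proof given in Appendix~\ref{app:theorems})}.
\end{theor}

The bounds depend neither on $\alpha$ nor on the marginals. For fixed $c$, they give $N_d(c)=(1-c)^{-d}$ up to a polynomial factor in $d$. When $c$ is of order $(\log d)/d$, the two prefactors are only powers of $\log d$, so the factor $1/d$ in $\Lambda$ is significant. This precision allows the relation to be inverted for all budgets at once.

\begin{theor}\label{th:accuracy}
Under Assumptions~\ref{hyp:A} and~\ref{hyp:B}, let $c_d(N)$ be the supremum of the accuracies of selection methods with $N$ runs. Then
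\[
\frac{c_d(N)}{1-(dN)^{-1/d}}\xrightarrow{d\to\infty}1,
\]
uniformly in $N\ge1$, in $\alpha$ and in the marginals \emph{(proof given in Appendix~\ref{app:theorems})}.
\end{theor}

Thus a polynomial budget $N=d^a$ gives $c_d(N)\sim(a+1)(\log d)/d$, and an exponential budget $N=e^{\gamma d}$ gives $c_d(N)\to1-e^{-\gamma}$.

\section{A preliminary study of copulas chosen without any run}
\label{sec:prelim}

\subsection{About the comonotone copula}

The comonotone copula $C^+$ has accuracy $1/d$, by the classical union bound. Indeed, let $t<\alpha/d$. The set $\{H<H(t,\dots,t)\}$ is contained in $\bigcup_i\{u_i<t\}$, so its probability is less than $\alpha$ under every copula. Hence $H(t,\dots,t)\le\qs(\alpha)$, and therefore $C^+(H\le\qs(\alpha))\ge\alpha/d$.

This is all that $C^+$ guarantees. For $H(u)=\max(\max_iu_i,\,d\min_iu_i)$ we have $G_{C^+}^{-1}(c\alpha)=dc\alpha$. On the other hand $\qs(\alpha)\le\alpha$, by Lemma~\ref{lem:lhs} below applied to the cyclic shifts of $(1/d,2/d,\dots,1)$.

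\subsection{About a two-block copula}

For $\beta\in(0,1)$, let $B_\beta$ be the copula that spreads mass $\beta$ uniformly on $(0,\beta]^d$ and mass $1-\beta$ uniformly on $(\beta,1)^d$. Under $B_\beta$ all inputs enter their lower tails together, but they are independent within these tails. This gains a logarithmic factor.

\begin{prop}\label{prop:norun}
Let $d$ be large enough and $c=(\log d-5\log\log d)/d$. The method that always returns $B_{c\alpha}$ has accuracy $(1-d^{-1/11})\,c$ \emph{(proof given in Appendix~\ref{app:upper})}.
\end{prop}

By Theorem~\ref{th:accuracy}, the guarantee of this fixed copula is asymptotically optimal among all methods with $d^{o(1)}$ runs. It is within a constant factor of the optimum for every polynomial budget.

\section{Quantile minimization by iterative construction of a Latin hypercube}
\label{sec:algo}

\subsection{A rationale for Latin hypercube copulas}

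For a monotone model, one failing run shows that a whole box fails. A finite set of runs therefore certifies a copula, provided that not too many of them are small in the same coordinate.

\begin{lemma}\label{lem:lhs}
Let $c\in(0,1]$ and $v^1,\dots,v^T\in(0,1]^d$. Suppose that there are permutations $r_1,\dots,r_d$ of $\{1,\dots,T\}$ such that $v_i^t\ge c\,r_i(t)/T$ for all $i$ and $t$. Let $\widehat C$ spread mass $c\alpha/T$ uniformly on each of the cubes
\[
Q_t=\prod_{i=1}^d\Big(\frac{c\alpha\,(r_i(t)-1)}T,\ \frac{c\alpha\,r_i(t)}T\Big],\qquad t=1,\dots,T,
\]
and mass $1-c\alpha$ uniformly on $(c\alpha,1)^d$. Then $\widehat C$ is a copula, and
\[
\qs(c\alpha)\le G_{\widehat C}^{-1}(c\alpha)\le\max_tH(\alpha v^t).
\]
\end{lemma}

\begin{proof}
In each coordinate the sides of the $T+1$ cubes partition $(0,1)$, and the mass of each cube equals its side length. So the marginals are uniform. Every point of $Q_t$ lies below $\alpha v^t$, and the cubes $Q_t$ have total mass $c\alpha$.
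\end{proof}

Under $\widehat C$ the first coordinate identifies the cube, so the other coordinates are independent given the first. Hence $\widehat C$ is a C-vine truncated after its first tree, with $d-1$ pair-copulas of piecewise constant density.

\subsection{General principle}

The points $v^t$ are chosen one at a time. Each low level of each input has a price, which rises when that level is used. At every iteration the algorithm looks for a failing point of total price less than $1$.

A worst-case copula provides failing points of price about $c$, whose location is unknown. The algorithm splits a budget of about $1$ uniformly at random among the $d$ inputs, and lowers each input as far as its share allows. A given point of price $c$ is then dominated with probability about $(1-c)^{d-1}$, whatever the prices are. The further factor $d$ in Theorem~\ref{th:runs} comes from the presence of many such points involving disjoint sets of inputs.

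Let $1/d\le c<1$. The parameters are
\begin{gather*}
\mu=cd,\qquad \delta=\frac{1-c}{14\mu},\qquad
L=\Big\lceil\frac{\log(4\mu/\delta)}{\log(1+\delta)}\Big\rceil,\qquad R=(1+\delta)^L,\\
p=\frac{(1-c)^{d-1}}2,\qquad \kappa=\frac{\delta^2d}{4\mu^2},\qquad
T=\Big\lceil\frac{R\log(dL)}{\delta^2}\Big\rceil,\qquad
n=\Big\lceil\Big(1+\frac1{\kappa p}\Big)\log(3T)\Big\rceil .
\end{gather*}
The levels form the grid $\mathcal S=\{s_0,\dots,s_L\}$, with $s_\ell=c(1+\delta)^{\ell-L}$. Note that $\delta\le1/14$, $s_L=c$ and $s_0=c/R\le\delta/(4d)$. For $0\le\ell<L$, set
\[
g_\ell(s)=\frac c{s_\ell}\,\one_{\{s\le s_\ell\}}\in[0,R].
\]

\begin{algo}\label{algo:main}
For $t=1,\dots,T$, do the following.
\begin{enumerate}
\item For $1\le i\le d$ and $0\le\ell<L$, compute
\[
W_{i\ell}^t=\exp\Big(\frac\delta R\sum_{\tau<t}g_\ell(v_i^\tau)\Big).
\]
Normalize these $dL$ numbers to weights $w_{i\ell}$ of sum $1$, and define the prices $\varphi_i=\sum_\ell w_{i\ell}\,g_\ell$.
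\item Draw $n$ independent candidates. For each of them, draw $\xi$ uniformly on the simplex $\{\xi\in\RR_+^d:\sum_i\xi_i=1-2\delta\}$ and set
\begin{equation}\label{eq:candidate}
V_i=\min\{s\in\mathcal S:\varphi_i(s)\le\xi_i\},\qquad i=1,\dots,d.
\end{equation}
\item Evaluate $H(\alpha V)$ for each candidate, and let $v^t$ be a candidate with the smallest value.
\end{enumerate}
Let $r_i(t)$ be the rank of $v_i^t$ among $v_i^1,\dots,v_i^T$, with ties broken arbitrarily. Return the copula $\widehat C$ of Lemma~\ref{lem:lhs} and the number $\widehat y=\max_tH(\alpha v^t)$.
\end{algo}

The minimum in \eqref{eq:candidate} exists because $\varphi_i(c)=0$. The algorithm does not need to know the threshold $\qs(\alpha)$.

\subsection{Computational cost}

\begin{prop}\label{prop:upper}
Let $1/d\le c<1$. The output of Algorithm~\ref{algo:main} always satisfies
\[
\qs(c\alpha)\le G_{\widehat C}^{-1}(c\alpha)\le\widehat y ,
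\]
and $\widehat y\le\qs(\alpha)$ with probability at least $2/3$. The number $nT$ of runs does not exceed the upper bound of Theorem~\ref{th:runs} \emph{(proof given in Appendix~\ref{app:upper})}.
\end{prop}

The first statement is a deterministic certificate: the returned copula does produce failure probability at least $c\alpha$ at the threshold $\widehat y$. Apart from the runs, the number of arithmetic operations per candidate is polynomial in $d/(1-c)$.

\section{Hard models and applications}
\label{sec:hard}

\subsection{Construction}

Fix an integer $1\le m<d$ and let $b=m/d$. For $u\in[0,\infty)^d$ and $k=1,\dots,m$, set
\[
n_k(u)=\#\{i:u_i\le k/d\},\qquad a_k=\frac kb-k+1,
\]
and
\[
\phi(u)=\frac1D\sum_{k=1}^m\frac{n_k(u)}{a_k},\qquad
D=\sum_{k=1}^m\frac k{b\,a_k},\qquad
\varepsilon=\prod_{k=1}^m\frac{a_k}{d-k+1}.
\]
The reference model is the symmetric function
\[
H_0(u)=\inf\{t>0:\phi(u/t)\ge1\}.
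\]
It is finite, since $\phi(u/t)=d\sum_ka_k^{-1}/D\ge1$ for large $t$.

Next, let $\pi$ be a permutation of $\{1,\dots,d\}$. For $j=1,\dots,d$, define $x^j\in\{1/d,2/d,\dots,1\}^d$ by $d\,x_i^j\equiv\pi(i)+j \pmod d$. The perturbed model is
\[
H_\pi=\min(H_0,J_\pi),\qquad J_\pi(u)=\min_j\max_i\frac{u_i}{x_i^j}.
\]
It has $d$ additional failure modes, which a suitable copula can activate in turn.

All these functions are nondecreasing and positively homogeneous. They are also continuous and piecewise linear, being finite minima of maxima of linear forms $du_i/k$. The worst quantiles of $H_0$ and $H_\pi$ differ by a factor at least $1/b$. Yet, when $\pi$ is random, a run detects a difference between the two models with probability at most $d\varepsilon$.

\begin{prop}\label{prop:lower}
Let $(m+1)/d\le c<1$. A selection or estimation method that has accuracy $c$ on $H_0$ and on all the models $H_\pi$ needs at least
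\[
\frac1{3d\varepsilon}-m
\]
runs. Moreover,
\begin{equation}\label{eq:eps}
\varepsilon\le e\sqrt m\,(em)^{b/(1-b)}\,(1-b)^d
\end{equation}
\emph{(proof given in Appendix~\ref{app:lower})}.
\end{prop}

\subsection{Numerical example}

Taking $m=cd-1$ in \eqref{eq:eps} gives the following lower bounds, for every level $\alpha$.
\begin{center}
\begin{tabular}{l|cccc}
dimension $d$ & $30$ & $50$ & $100$ & $100$\\
accuracy $c$ & $1/2$ & $1/2$ & $1/4$ & $1/2$\\ \hline
runs needed, at least & $6\times10^3$ & $10^9$ & $5\times10^7$ & $10^{23}$
\end{tabular}
\end{center}
The obstruction therefore appears with a few tens of inputs. The bound is not informative in the dimensions $d\le10$ of the experiments of \cite{BMSB}.

\subsection{Application to the search among vines}

The grid search and the greedy algorithm of \cite{BMSB} are selection methods in the above sense. If their sample sizes, grids and numbers of families are polynomial in $d$, Theorem~\ref{th:accuracy} limits their guarantee on monotone models to $O((\log d)/d)$. The same limit applies to any refinement with a polynomial budget, including stochastic optimization and surrogate models.

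This limit does not come from the choice of vines. By Proposition~\ref{prop:upper}, vines with only $d-1$ dependent pairs reach every accuracy $c<1$ when their pair-copulas are unrestricted. The cost lies in finding them.

Nor does the limit come from measuring accuracy on the probability level. The proof of Proposition~\ref{prop:lower} shows that $\qs(\alpha)\ge\alpha/b$ for $H_0$ and $\qs(\alpha)\le\alpha$ for $H_\pi$. The same number of runs is therefore needed to return a value between $c\,\qs(\alpha)$ and $\qs(\alpha)$ for these positive models.

\section{Conclusion and discussion}
\label{sec:conclusion}

For monotone black-box models, $N$ runs can guarantee a fraction of the worst-case failure probability asymptotic to $1-(dN)^{-1/d}$, and no more. This is a minimax statement, and a heuristic may do much better on a particular model. It shows that a high-dimensional search can be presented as conservative only with the help of information beyond monotonicity, or of an explicit correction of the level.

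The polynomial factors in Theorem~\ref{th:runs} have not been optimized. The parameters of Algorithm~\ref{algo:main} were chosen for the proof, and no claim is made about its numerical performance. In fixed dimension the two bounds do not match as $c\to1$, and that regime remains open.

Algorithm~\ref{algo:main} is adaptive, through its prices. It would be interesting to know whether a design of experiments fixed in advance can reach the same base $1/(1-c)$ for every $c$. Another question is which additional property of $\eta$, verifiable by an engineer, would make a constant accuracy affordable.

\appendix

\section{Proofs of the upper bounds}
\label{app:upper}

\subsection{Failing points and disjoint sets of inputs}

\begin{lemma}\label{lem:vector}
For every $y>\qs(\alpha)$ there is a random vector $X\in(0,1]^d$ such that $H(\alpha X)\le y$ at every outcome, and $\PP(X_i\le s)\le s$ for all $i$ and all $s>0$.
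\end{lemma}

\begin{proof}
Choose a copula $C$ with $C(H\le y)\ge\alpha$. Let $U$ have the distribution $C$ conditioned on $\{H\le y\}$, and set $X_i=\min(U_i/\alpha,1)$. Then $\alpha X\le U$, so $H(\alpha X)\le y$. For $s<1$ we have $\PP(X_i\le s)\le C(u_i\le\alpha s)/\alpha=s$.
\end{proof}

We write $S=\{i:X_i<c\}$. By Lemma~\ref{lem:vector}, $\PP(i\in S)\le c$ and $\EE|S|\le cd$.

\begin{lemma}\label{lem:packing}
Let $\Gamma$ be an event of probability at least $\gamma>0$ on which $1\le|S|\le h$. Then $\Gamma$ contains at least $\gamma/(ch)$ outcomes whose sets $S$ are pairwise disjoint.
\end{lemma}

\begin{proof}
Take a maximal family of $k$ such outcomes, and let $B$ be the union of their sets. By maximality, $S$ meets $B$ everywhere on $\Gamma$. Hence $\gamma\le\sum_{i\in B}\PP(i\in S)\le khc$.
\end{proof}

\subsection{The two-block copula}

\begin{proof}[Proof of Proposition~\ref{prop:norun}]
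Let $\mu=cd$, and take $d$ large enough that $1\le\mu\le\log d-1$. Fix $y>\qs(\alpha)$ and let $X$ be given by Lemma~\ref{lem:vector}. Let $V$ be uniform on $(0,c]^d$. For a fixed $x\in(0,1]^d$,
\[
\PP(V\le x)=e^{-\Psi(x)},\qquad \Psi(x)=\sum_i\big(\log(c/x_i)\big)_+ ,
\]
and this event depends only on the coordinates $V_i$ for which $x_i<c$. Moreover,
\[
\EE\Psi(X)=\sum_i\int_0^\infty\PP(X_i<ce^{-r})\,dr\le\mu .
\]
By Markov's inequality, the event $\Gamma=\{\Psi(X)\le\mu+1,\ |S|\le2\mu(\mu+1)\}$ has probability at least $1/(2(\mu+1))$.

If $S$ is empty at some outcome, then $H(\alpha V)\le y$ surely. Otherwise Lemma~\ref{lem:packing} gives values $x^1,\dots,x^k$ of $X$ on $\Gamma$ with disjoint sets $S$, where $k\ge d/(4\mu^2(\mu+1)^2)$. The events $\{V\le x^j\}$ are independent, and each of them implies $H(\alpha V)\le y$. Thus
\[
\PP\big(H(\alpha V)>y\big)\le\exp\big(-ke^{-\mu-1}\big)\le\exp\Big(-\frac{\log d}{4e}\Big)\le d^{-1/11}.
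\]
In both cases $B_{c\alpha}(H\le y)\ge(1-d^{-1/11})c\alpha$. It remains to let $y$ decrease to $\qs(\alpha)$.
\end{proof}

\subsection{The iterative algorithm}

The main step is a bound on the success probability of one candidate, uniform in the prices.

\begin{lemma}\label{lem:draw}
For any nonnegative weights $w_{i\ell}$ of sum $1$, the candidate \eqref{eq:candidate} satisfies
\[
\PP\big(H(\alpha V)\le\qs(\alpha)\big)\ge\frac{\kappa p}{1+\kappa p}.
\]
\end{lemma}

\begin{proof}
It is enough to prove the bound with any $y>\qs(\alpha)$ in place of $\qs(\alpha)$. Let $X$ be given by Lemma~\ref{lem:vector}. The event $E=\{\min_iX_i\ge s_0\}$ has probability at least $1-ds_0\ge1-\delta/4$. On $E$, let $Z_i$ be the largest element of $\mathcal S$ not exceeding $X_i$. Then $H(\alpha Z)\le y$, and $Z_i=c$ for $i\notin S$. For $\ell<L$,
\[
\PP(E\cap\{Z_i\le s_\ell\})\le\PP(X_i<s_{\ell+1})\le(1+\delta)s_\ell .
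\]
Writing $\Phi(z)=\sum_i\varphi_i(z_i)$, we obtain $\EE[\Phi(Z)\one_E]\le c(1+\delta)$. Let $\Gamma$ be the part of $E$ on which $\Phi(Z)\le c(1+3\delta)$ and $|S|\le4\mu/\delta$. Markov's inequality gives
\[
\PP(\Gamma)\ge1-\frac\delta4-\frac{1+\delta}{1+3\delta}-\frac\delta4\ge\delta ,
\]
because $\delta\le1/9$.

If $S$ is empty at some outcome of $\Gamma$, then $H(\alpha c,\dots,\alpha c)\le y$ and every candidate succeeds. Otherwise Lemma~\ref{lem:packing} gives values $z^1,\dots,z^k$ of $Z$ on $\Gamma$ with disjoint sets $S$, where $k\ge\delta^2/(4\mu c)=\kappa$. Define $\zeta^j\in\RR_+^d$ by $\zeta_i^j=\varphi_i(z_i^j)$. Since $\varphi_i(c)=0$, these vectors have disjoint supports. On the event $A_j=\{\xi\ge\zeta^j\}$ we have $V\le z^j$ by \eqref{eq:candidate}, and therefore $H(\alpha V)\le y$.

For any $\zeta\in\RR_+^d$, the part of the simplex lying above $\zeta$ is empty or is a translate of a smaller simplex. Hence
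\begin{equation}\label{eq:volume}
\PP(\xi\ge\zeta)=\Big(1-\frac{\sum_i\zeta_i}{1-2\delta}\Big)_+^{d-1}.
\end{equation}
Put $\lambda_j=\Phi(z^j)/(1-2\delta)$. Then
\[
\lambda_j\le c\,\frac{1+3\delta}{1-2\delta}\le c(1+7\delta)=c+\frac{1-c}{2d},
\]
so that
\[
\PP(A_j)=(1-\lambda_j)^{d-1}\ge(1-c)^{d-1}\Big(1-\frac1{2d}\Big)^{d-1}\ge p .
\]
For $j\ne j'$, the supports being disjoint, $A_j\cap A_{j'}=\{\xi\ge\zeta^j+\zeta^{j'}\}$. By \eqref{eq:volume},
\[
\PP(A_j\cap A_{j'})=(1-\lambda_j-\lambda_{j'})_+^{d-1}\le\PP(A_j)\,\PP(A_{j'}).
\]
The number of events $A_j$ that occur thus has mean $\sigma\ge\kappa p$ and second moment at most $\sigma+\sigma^2$. By the Cauchy--Schwarz inequality it is positive with probability at least $\sigma/(1+\sigma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We first check the hypothesis of Lemma~\ref{lem:lhs}. Let $W^t=\sum_{i,\ell}W_{i\ell}^t$, so that $W^1=dL$. Every candidate at iteration $t$ has total price at most $1-2\delta$. Since $e^{\delta x}\le1+\delta(1+\delta)x$ for $x\in[0,1]$,
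\[
\frac{W^{t+1}}{W^t}\le1+\frac{\delta(1+\delta)}R\sum_i\varphi_i(v_i^t)
\le\exp\Big(\frac{\delta(1+\delta)(1-2\delta)}R\Big).
\]
Taking logarithms in $W_{i\ell}^{T+1}\le W^{T+1}$ gives, for every $i$ and every $\ell<L$,
\[
\frac1T\sum_{t=1}^Tg_\ell(v_i^t)\le\frac{R\log(dL)}{\delta T}+(1+\delta)(1-2\delta)\le\delta+(1-\delta)=1 .
\]
In other words, $\#\{t:v_i^t\le s_\ell\}\le s_\ell T/c$. If $v_i^t=s_\ell$ with $\ell<L$, it follows that $r_i(t)\le v_i^tT/c$. The same inequality is obvious if $v_i^t=c$. Lemma~\ref{lem:lhs} now gives the first statement.

By Lemma~\ref{lem:draw} and the choice of $n$, conditionally on the previous iterations,
\[
\PP\big(H(\alpha v^t)>\qs(\alpha)\big)\le\exp\Big(-\frac{n\kappa p}{1+\kappa p}\Big)\le\frac1{3T}.
\]
A union bound over $t$ gives the second statement.

Finally, let $M=cd/(1-c)$ and $\Delta=\log(d/(1-c))$. We have $\delta=1/(14M)$ and $1\le\mu\le M\le e^\Delta$. Hence $R\le4(1+\delta)\mu/\delta=O(M^2)$ and $\log(dL)=O(\Delta)$, which give $T=O(M^4\Delta)$. Also $1/(\kappa p)=O(M^4\Lambda)$ and $\log(3T)=O(\Delta)$. Therefore $nT=O(M^8\Delta^2(1+\Lambda))$.
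\end{proof}

\section{Proof of the lower bound}
\label{app:lower}

We use the notation of Section~\ref{sec:hard}, and $\pi$ is a uniformly random permutation. The function $t\mapsto\phi(u/t)$ is nondecreasing and right-continuous. Thus, for $t>0$,
\begin{equation}\label{eq:level}
H_0(u)\le t\iff\phi(u/t)\ge1 .
\end{equation}

\begin{lemma}\label{lem:hidden}
\begin{enumerate}
\item[(i)] For every copula $C$ and every $t>0$, we have $\int\phi(u/t)\,dC(u)\le bt$. In particular, $C(H_0\le t)\le bt$.
\item[(ii)] For every $u$ and every $0<t<H_0(u)$, we have $\PP(J_\pi(u)\le t)\le d\varepsilon\,\phi(u/t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The marginals of $C$ being uniform, $\int n_k(u/t)\,dC\le tk$. This proves the first part of (i), by the definition of $D$. The second part follows from \eqref{eq:level} and Markov's inequality.

For (ii), put $v=u/t$, so that $\phi(v)<1$. The event $\{J_\pi(u)\le t\}$ is the union of the $d$ events $\{v\le x^j\}$. Each $x^j$ is a uniformly random arrangement of $1/d,2/d,\dots,1$. Reveal successively the positions of $1/d,2/d,\dots,m/d$ in $x^j$. For $v\le x^j$ to hold, the $k$th position must belong to $\{i:v_i\le k/d\}$, and these sets increase with $k$. Consequently,
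\[
\PP(v\le x^j)\le\prod_{k=1}^m\frac{(n_k(v)-k+1)_+}{d-k+1}
=\varepsilon\prod_{k=1}^m(\rho_k)_+,\qquad \rho_k=\frac{n_k(v)-k+1}{a_k}.
\]
We may assume that every $\rho_k$ is positive. Since $k/b=a_k+k-1$, we have $\sum_k(k-1)/a_k=D-m\ge0$. Using $\phi(v)<1$,
\[
\sum_k\rho_k=D\phi(v)-(D-m)\le m\,\phi(v).
\]
The inequality of arithmetic and geometric means gives $\prod_k\rho_k\le\phi(v)^m\le\phi(v)$. Summing over $j$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By Lemma~\ref{lem:hidden}(i), the model $H_0$ satisfies $\qs(\beta)\ge\beta/b$ for every $\beta\in(0,1)$. In particular, $\qs(c\alpha)>\alpha$ for $H_0$. On the other hand, for each $i$ the numbers $d\,x_i^1,\dots,d\,x_i^d$ form a permutation of $\{1,\dots,d\}$, and $H_\pi(\alpha x^j)\le\alpha$. Lemma~\ref{lem:lhs}, applied with $T=d$ and with $1$ in place of $c$, shows that $\qs(\alpha)\le\alpha$ for every $H_\pi$.

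Letting $t$ increase to $H_0(u)$ in Lemma~\ref{lem:hidden}(ii), we get for every fixed $u$
\[
\PP\big(H_\pi(u)\ne H_0(u)\big)=\PP\big(J_\pi(u)<H_0(u)\big)\le d\varepsilon .
\]
Consider a method with $N$ runs. Execute it on $H_0$ and on $H_\pi$ with the same internal randomness, independent of $\pi$. The points evaluated in the first execution are independent of $\pi$. With probability at least $1-Nd\varepsilon$ the two models agree at all these points, and the two executions are then identical.

\emph{Estimation.} With probability at least $2/3$ the answer on $H_0$ exceeds $\alpha$, and with probability at least $2/3$ the answer on $H_\pi$ is at most $\alpha$. The executions therefore differ with probability at least $1/3$, and $N\ge1/(3d\varepsilon)$.

\emph{Selection.} Let $C_0$ be the copula returned on $H_0$, which is independent of $\pi$. Set $Y=C_0(J_\pi\le\alpha<H_0)$. By Fubini's theorem and both parts of Lemma~\ref{lem:hidden},
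\[
\EE[Y\mid C_0]\le d\varepsilon\int\phi(u/\alpha)\,dC_0(u)\le d\varepsilon\,b\alpha=m\varepsilon\alpha .
\]
If $C_0$ satisfies \eqref{eq:selection} for $H_\pi$, then
\[
c\alpha\le C_0(H_\pi\le\alpha)\le b\alpha+Y,
\]
so $Y\ge\alpha/d$. By Markov's inequality this has probability at most $md\varepsilon$. The method thus succeeds on $H_\pi$ with probability at most $(N+m)d\varepsilon$, and $N\ge2/(3d\varepsilon)-m$.

It remains to prove \eqref{eq:eps}. Let $f(k)=k!\,e^k/k^k$. This sequence is increasing, and $f(k)\le e\sqrt k$. Writing
\[
a_k=k\,\frac{1-b}b\Big(1+\frac b{(1-b)k}\Big),
\]
we find
\[
\varepsilon=\frac{f(m)f(d-m)}{f(d)}\,(1-b)^d\prod_{k=1}^m\Big(1+\frac b{(1-b)k}\Big).
\]
The first factor is at most $e\sqrt m$. The product is at most $(em)^{b/(1-b)}$, because $\sum_{k\le m}1/k\le\log(em)$.
\end{proof}

\section{Proofs of the theorems}
\label{app:theorems}

\begin{proof}[Proof of Theorem~\ref{th:runs}]
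The upper bound is Proposition~\ref{prop:upper}. For the lower bound, apply Proposition~\ref{prop:lower} with $m=\lfloor cd\rfloor-1\ge1$, so that $c-2/d<b\le c-1/d$. Then
\[
(1-b)^d\le(1-c)^d\Big(1+\frac2{d(1-c)}\Big)^d\le(1-c)^d\,e^{2/(1-c)},
\]
and $e\sqrt m\,(em)^{b/(1-b)}\le(ecd)^{1/(1-c)}$. By \eqref{eq:eps}, $d\varepsilon\le(e^3cd)^{1/(1-c)}/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:accuracy}]
Let $t=\log(dN)\ge\log d$ and $c_*=1-e^{-t/d}$. We have $c_*d\le t$, and $c_*d\to\infty$ uniformly in $N$. The function $\psi(c)=-d\log(1-c)$ is convex, with $\psi(0)=0$ and $\psi(c_*)=t$. Fix $\omega\in(0,1)$. Below, ``$d$ large'' means larger than a constant depending only on $\omega$.

We first bound $c_d(N)$ from above. If $c_*\ge1/(1+2\omega)$, then $c_d(N)\le1\le(1+2\omega)c_*$. Otherwise let $c=(1+\omega)c_*$, which satisfies $1/(1-c)\le(1+2\omega)/\omega$ and $cd\le2t$. By convexity $\psi(c)\ge(1+\omega)t$, that is, $\Lambda\ge e^{\omega t}N$. Theorem~\ref{th:runs} gives
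\[
N_d(c)\ge\frac{e^{\omega t}N}{3\,(2e^3t)^{(1+2\omega)/\omega}}-2t>N
\]
for $d$ large. A method with accuracy greater than $c$ also has accuracy $c$, so $c_d(N)\le(1+\omega)c_*$.

For the bound from below, let $c=(1-\omega)c_*$. Then $1-c\ge\omega$ and $cd\le t$. By convexity $\psi(c)\le(1-\omega)t$, that is, $\Lambda\le e^{-\omega t}N$. Theorem~\ref{th:runs} gives
\[
N_d(c)\le K_\omega\,t^{10}\,(1+e^{-\omega t}N)
\]
for a constant $K_\omega$. If $N\ge2K_\omega t^{10}$, the right-hand side is at most $N$ for $d$ large, and $c_d(N)\ge(1-\omega)c_*$. If $N<2K_\omega t^{10}$, then $t\le\log d+\log(2K_\omega)+10\log t$, so $t=(1+o(1))\log d$. In that case $c_*\le(1+o(1))(\log d)/d$, and Proposition~\ref{prop:norun} gives $c_d(N)\ge(1-\omega)c_*$ for $d$ large. Since $\omega$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
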